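\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ih}{\widehat I}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Sampling with unknown regularity: the price of adaptivity on manifolds and point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The determinantal samplers of Gupta, Tran and Ghosh integrate $s$-H\"older functions at the optimal rate for all $0<s\le1$ at once, when the data have a density bounded above and below. We determine how far this adaptivity extends. For every probability measure on a closed manifold, the oversampling needed by a sampler that does not look at the observable equals, up to constants, the number of affine pieces needed to approximate the logarithm of the quantization error as a function of $s$. For every nonuniform multinomial cascade, this factor has exact order $\sqrt{\log n}$. Over all clouds of $N$ points, its worst order is $\log(N/n)$, or $\sqrt{\log(N/n)}$ when $1/2\le s\le1$, and bounded oversampling can cost a power of $N/n$ in accuracy. For $n\ge(\log N)^8$, one pilot round replaces $\log(N/n)$ by $\log N/\log n$, and further rounds do not improve this.
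\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Quadrature, minibatch sampling and coreset construction all ask for an estimate of $I(f):=\int f\dd\nu$ from few values of $f$. The measure $\nu$, often the empirical measure of a point cloud, is known in advance. The regularity of $f$ usually is not. One therefore wants a single sampler that, for each H\"older exponent $s$, is as accurate as the best method designed for that exponent.

Such samplers exist on homogeneous spaces. On the cube, the optimal root mean square error (RMSE) $n^{-1/2-s/m}$ of Bakhvalov \cite{Bak} is attained without knowledge of the smoothness \cite{KN,Ull}, and Novak \cite{Nov} asks about universal algorithms on other domains. Nearest-neighbour control variates \cite{LPSZ} and wavelet determinantal point processes (DPPs) \cite{TGBG} also adapt to $0<s\le1$. Gupta, Tran and Ghosh \cite{GTG} obtain this adaptivity on manifolds, and on point clouds drawn from a density bounded above and below. Their discrete samplers are built from the data alone and can be run on any cloud. This raises the question of whether some choice of graph, kernel and weights adapts to regularity on every geometry.

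In this work, we show that none does, and we compute the cost of adaptation for every measure (Theorem~\ref{thm:main}). Let $q_n(s)$ be the least value of $\int d(x,Z)^s\dd\nu$ over sets $Z$ of $n$ centers. Each substantial bend in the graph of $s\mapsto\log q_n(s)$ splits the space into a part that matters for smaller exponents and a part that matters for larger ones. A sampler fixed in advance must place about $n$ nodes in each of the resulting regions. We deduce sharp orders for multifractal measures (Theorem~\ref{thm:cascade}) and for arbitrary point clouds (Theorem~\ref{thm:cloud}), and we determine how much is gained by letting the nodes depend on observed values (Corollary~\ref{cor:feedback}).

The closest earlier work we know concerns clustering. Golovin, Gupta, Kumar and Tangwongsan \cite{GGKT} give polylogarithmic upper and lower bounds on the factor by which the number of centers must grow to serve all $\ell_p$ objectives at once. The idea of merging optimal center sets for a few exponents, used in our upper bound, appears there. Graf, Luschgy and Pag\`es \cite{GLP} study quantizers used with the wrong exponent. These results concern center sets, whereas our lower bounds cover all randomized estimators of the stated kind. A logarithmic price of adaptation is familiar in statistics since Lepski \cite{Lep}. There it is caused by noise; here the observations are exact.

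\section{Adaptivity to regularity on manifolds}\label{sec:manifolds}
Let $\M$ be a smooth, connected, closed Riemannian manifold of dimension $m\ge1$, with geodesic distance $d$. Let $\nu$ be any Borel probability measure on $\M$, and let $\X$ be its support. For $f:\X\to\R$ and $0<s\le1$, put
\[
 [f]_s:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^s}.
\]
The chordal distance of an embedding gives uniformly equivalent seminorms. Unless stated otherwise, constants $c,C>0$ depend only on $\M$, and in particular not on $\nu$ or $s$.

\begin{definition}
An \emph{estimator with $k$ evaluations} is a measurable procedure that draws a random seed, evaluates $f$ at no more than $k$ nodes in $\X$, and returns a number $\Ih(f)$. Each node may depend on the seed and on the values already seen. The estimator is \emph{oblivious} if the nodes depend only on the seed. We set
\[
 \err_s(\Ih):=\sup_{[f]_s\le1}\bigl(\E|\Ih(f)-I(f)|^2\bigr)^{1/2},
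\]
and write $e_n(s)$ for the infimum of $\err_s$ over all estimators with $n$ evaluations.
\end{definition}

All estimators in \cite{GTG} are oblivious. The class allows any point process, determinantal or not, followed by any linear or nonlinear processing of the values.

\subsection{Quadrature with known regularity}
Define the quantization error
\[
 q_n(s):=\min_{Z\subset\X,\ 1\le|Z|\le n}\int d(x,Z)^s\dd\nu(x).
\]
The minimum exists by compactness. It identifies the benchmark that an adaptive sampler has to match.

\begin{proposition}\label{prop:known}
For every $\nu$, every $n\ge1$ and every $0<s\le1$,
\[
 e_{2n}(s)\le n^{-1/2}q_n(s),\qquad e_n(s)\ge c\,n^{-1/2}q_{2n}(s).
\]
\end{proposition}

This proposition combines standard ingredients: quantization as a control variate \cite{CDMR}, sampling in proportion to distance from the centers as for coresets \cite{LS}, and Bakhvalov's random signs \cite{Bak}.

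\subsection{The price of adaptivity}
Fix an interval of exponents $S=[s_-,s_+]$ with $0<s_-<s_+\le1$.

\begin{definition}[Flat intervals]
Let $L\ge10$, and suppose that $\X$ has more than $4n$ points. An interval $[a,b]\subset S$ is \emph{$L$-flat} if
\begin{equation}\label{eq:flat}
 q_{4n}(a)^{1-t}q_{4n}(b)^t\le L\,q_n\bigl((1-t)a+tb\bigr),\qquad 0\le t\le1.
\end{equation}
Let $J_n(L)$ be the least number of intervals in a subdivision of $S$ into $L$-flat intervals, and put $J_n:=J_n(10)$.
\end{definition}

Our main theorem states that $J_n$ is the oversampling factor required for adaptation.

\begin{theorem}[Price of adaptivity]\label{thm:main}
Let $\nu$ be any probability measure on $\M$ whose support has more than $4n$ points.
\begin{enumerate}
\item[(i)] For every oblivious estimator with $nJ_n$ evaluations, there is $s\in S$ such that
\[
 \err_s(\Ih)\ge c\,n^{-1/2}q_{4n}(s).
\]
\item[(ii)] For every $L\ge10$, there is a linear, unbiased, oblivious estimator with $10nJ_n(L)$ evaluations such that
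\[
 \err_s(\Ih)\le L\,n^{-1/2}q_n(s)\qquad\text{for all }s\in S.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:criterion}
Suppose that $\X$ is infinite. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $K$ such that, for every $n$, some oblivious estimator with $Kn$ evaluations satisfies $\err_s(\Ih)\le Ke_n(s)$ for all $s\in S$.
\item[(b)] $\sup_nJ_n<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}[Bounded densities]
If $\nu$ has a density bounded above and below, then $q_n(s)\asymp n^{-s/m}$ uniformly in $s$. Thus $\log q_n$ stays within a bounded distance of an affine function, and $J_n$ is bounded by Lemma~\ref{lem:affine}. This explains why adaptation is free in \cite{GTG}.
\end{remark}

\subsection{Two-stage sampling}
A \emph{two-stage} estimator evaluates $f$ on an oblivious pilot sample and then chooses all its remaining nodes at once. It can use the smaller count $J_n(L)$ without losing the factor $L$ in accuracy.

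\begin{theorem}\label{thm:pilot}
Under the hypotheses of Theorem~\ref{thm:main}, for every $L\ge10$ there is an unbiased two-stage estimator with $17nJ_n(L)+4L^2J_n^4$ evaluations such that
\[
 \err_s(\Ih)\le31\,n^{-1/2}q_n(s)\qquad\text{for all }s\in S.
\]
\end{theorem}

\subsection{Application to multinomial cascades}
Let $p=(p_1,\ldots,p_{2^m})$ be a probability vector with positive entries that are not all equal. The associated cascade is the measure on $[0,1]^m$ that divides the mass of each dyadic cube among its children in the proportions $p_i$. For $m=1$, it is the law of a number with independent biased binary digits. Let $\nu$ be its image under a bi-Lipschitz embedding of the cube into $\M$, and define $\alpha(s)>0$ by
\begin{equation}\label{eq:alpha}
 \sum_i(2^{-s}p_i)^{1/(1+\alpha(s))}=1.
\end{equation}

\begin{theorem}[Exact adaptive rate]\label{thm:cascade}
For this measure and all sufficiently large $n$, we have $e_n(s)\asymp n^{-1/2-\alpha(s)}$ uniformly in $s\in S$, and one two-stage estimator with $n$ evaluations attains this order for all $s\in S$. In contrast,
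\begin{equation}\label{eq:cascade}
 \inf_{\Ih}\ \sup_{s\in S}\ \Bigl(\frac{n}{\sqrt{\log n}}\Bigr)^{1/2+\alpha(s)}\err_s(\Ih)\asymp1,
\end{equation}
where the infimum is over oblivious estimators with $n$ evaluations. The constants depend only on $\M$, $S$, $p$ and the embedding.
\end{theorem}

The interval $S$ may be arbitrarily short. Hence any fixed uncertainty about $s$ already costs the full factor $\sqrt{\log n}$ in sample size.

\section{Adaptivity to regularity on point clouds}\label{sec:clouds}
We now let $\X$ consist of $N$ distinct points of $\M$, and integrate against its empirical measure $\mu_N$.

\subsection{Random point clouds}
The obstruction is present in the independent sampling model of \cite[Section 3]{GTG} once the density assumption is removed.

\begin{corollary}\label{cor:random}
Let $\X$ be an i.i.d. sample of size $N$ from the measure in Theorem~\ref{thm:cascade}. There are $\gamma>0$ and $n_0$ such that, with probability tending to one as $N\to\infty$, all conclusions of that theorem hold for $\mu_N$, simultaneously for $n_0\le n\le N^\gamma$.
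\end{corollary}

\subsection{Arbitrary point clouds}
Take $S=[s_-,1]$ with $0<s_-\le1/2$, and set
\[
 \Phi(x):=\min\Bigl\{x,\sqrt{x\log(1/s_-)}\Bigr\}.
\]
The next theorem gives the worst-case trade-off between oversampling and loss of accuracy.

\begin{theorem}\label{thm:cloud}
Let $N\ge n\ge10$ and $L\ge10$, and put $K:=\Phi\bigl(\log(N/n)/\log L\bigr)$.
\begin{enumerate}
\item[(i)] On every cloud of $N$ points, some unbiased oblivious estimator with $20(K+2)n$ evaluations satisfies $\err_s(\Ih)\le CL\,e_n(s)$ for all $s\in S$.
\item[(ii)] If $K\ge48$, there is a cloud of $N$ points on which every oblivious estimator with $Kn/2000$ evaluations satisfies $\err_s(\Ih)\ge L\,e_n(s)$ for some $s\in S$.
\item[(iii)] On the cloud in (ii), every estimator with $Kn/2000$ evaluations, oblivious or not, satisfies $\err_s(\Ih)\ge Ln^{-1/2}e_n(s)$ for some $s\in S$.
\end{enumerate}
\end{theorem}

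For example, let $S=[1/2,1]$, fix $H\ge1$, and let $N/n$ be large. On a suitable cloud, every oblivious estimator with $Hn$ evaluations loses a factor $(N/n)^{c/H^2}$ against $e_n(s)$ for some $s$.

\begin{corollary}\label{cor:feedback}
Let $N\ge n\ge\max\{10,(\log N)^8\}$, and put $K':=\Phi\bigl(\log(N/n)/\log n\bigr)$. On every cloud of $N$ points, some unbiased two-stage estimator with $C(1+K')n$ evaluations satisfies $\err_s(\Ih)\le Ce_n(s)$ for all $s\in S$. If $K'\ge48$, there is a cloud on which every estimator with $K'n/2000$ evaluations has $\err_s(\Ih)\ge\sqrt n\,e_n(s)$ for some $s\in S$.
\end{corollary}

For large $N/n$ and $n\ge(\log N)^8$, the worst-case oversampling needed for a bounded loss therefore has the following orders.
\[
\begin{array}{l|cc}
 & s_-=1/2 & s_-\le n/N\\ \hline
 \text{oblivious estimators} & \sqrt{\log(N/n)} & \log(N/n)\\
 \text{two-stage, or all, estimators} & \sqrt{\log N/\log n} & \log N/\log n
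\end{array}
\]
In particular, a pilot round makes adaptation free on every cloud when $n$ is at least a fixed power of $N$.

\begin{remark}[Costs]
We count function evaluations only. Our estimators use optimal center sets, and we make no claim about the time needed to find them.
\end{remark}

\section*{AI statement}
This paper was written by an AI system. Its proofs have not been independently checked.

\appendix

\section{Proofs from Section \ref{sec:manifolds}}
Write $B(x,r):=\{y\in\X:d(x,y)<r\}$. A ball always comes with a specified center and radius. For a given exponent $s$, its \emph{bump} is
\[
 \psi_{x,r}(y):=(r-d(x,y))_+^s.
\]
This function is positive exactly on $B(x,r)$ and satisfies $[\psi_{x,r}]_s\le1$.

\subsection{Covering lemmas and random signs}
The first lemma is a greedy selection of small balls, as used in facility location \cite{MP}.

\begin{lemma}\label{lem:greedy}
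Let $\mathcal B$ be a family of balls centered in $\X$ whose radii have a positive lower bound. If $\mathcal B$ contains no $k$ pairwise disjoint balls, there is $Z\subset\X$ with $|Z|<k$ such that $d(x,Z)\le3r$ for every $B(x,r)\in\mathcal B$.
\end{lemma}

\begin{proof}
Among the balls disjoint from those already chosen, choose one whose radius is at most twice the infimum of their radii. The process stops after fewer than $k$ choices. Let $Z$ consist of the chosen centers. Every $B(x,r)\in\mathcal B$ meets a chosen ball, and the first such ball has radius at most $2r$.
\end{proof}

\begin{lemma}\label{lem:whitney}
There is $c_0=c_0(\M)>0$ with the following property. Let $Z\subset\X$ be finite and nonempty, let $A\subset\X$ be Borel, and let $0<s\le1$. There are finitely many disjoint balls $B(y,d(y,Z)/4)$, with $y\in A\setminus Z$, whose bumps have total integral at least $c_0\int_Ad(x,Z)^s\dd\nu$.
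\end{lemma}

\begin{proof}
By volume comparison, there is $C_0=C_0(\M)$ such that any ball of radius $32r$ contains at most $C_0$ points at mutual distances greater than $r$. Put $D=d(\cdot,Z)$. For $j\in\mathbb Z$, let $Y_j$ be a maximal strictly $2^j/8$-separated subset of
\[
 E_j:=\{x\in A:2^j\le D(x)<2^{j+1}\}.
\]
Consider all balls $B(y,D(y)/4)$ with $y\in\bigcup_jY_j$. Each $x\in E_j$ lies within $2^j/8$ of some $y\in Y_j$, and the corresponding bump is at least $(2^j/8)^s\ge D(x)^s/16$ at $x$. The bumps thus have total integral at least $\frac1{16}\int_AD^s\dd\nu$.

If the balls at $y\in Y_j$ and $y'$ meet, then
\[
 |D(y)-D(y')|\le d(y,y')<\tfrac14\bigl(D(y)+D(y')\bigr).
\]
Hence $3/5<D(y')/D(y)<5/3$, so $y'\in Y_{j-1}\cup Y_j\cup Y_{j+1}$ and $d(y,y')<2^{j+1}$. Each ball therefore meets at most $3C_0$ balls, itself included. Greedy coloring splits the family into $3C_0$ classes of disjoint balls. A finite subfamily of the class with the largest total integral proves the claim with $c_0=1/(96C_0)$.
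\end{proof}

The next lemma is Bakhvalov's argument \cite{Bak}.

\begin{lemma}\label{lem:signs}
Divide finitely many disjoint balls into groups. Let $\Psi_g$ be the sum of the bumps in group $g$. Run an estimator on $f=\frac12\sum_g\xi_g\Psi_g$, where the $\xi_g$ are independent uniform signs. Then
\[
 \err_s(\Ih)^2\ge\frac14\sum_gI(\Psi_g)^2\,\P(\text{no node lies in a ball of group }g).
\]
\end{lemma}

\begin{proof}
At most two bumps contribute to $f(x)-f(y)$, so $[f]_s\le1$. Condition on the seed and all observed values. The signs of the groups that contain no node remain independent and uniform. The conditional mean square error is at least the conditional variance of $I(f)$, which is the sum of $I(\Psi_g)^2/4$ over these groups. Now take expectations.
\end{proof}

\subsection{Proof of Proposition \ref{prop:known}}
We may assume that the relevant quantization error is positive, since otherwise the claim is immediate.

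\paragraph{Upper bound.}
Let $Z\subset\X$ be finite, and let $\pi:\X\to Z$ be a measurable nearest-center map. Let $p$ be a probability density with respect to $\nu$ that is positive outside $Z$. For independent $X_1,\ldots,X_k$ with law $p\nu$, put
\begin{equation}\label{eq:estimator}
 \Ih(f):=I(f\circ\pi)+\frac1k\sum_{i=1}^k\frac{f(X_i)-f(\pi X_i)}{p(X_i)}.
\end{equation}
This estimator is linear, oblivious and unbiased, and uses $|Z|+k$ evaluations. With the convention $0/0=0$,
\begin{equation}\label{eq:variance}
 \E|\Ih(f)-I(f)|^2\le\frac1k\int\frac{(f-f\circ\pi)^2}{p}\dd\nu
 \le\frac{[f]_s^2}{k}\int\frac{d(\cdot,Z)^{2s}}{p}\dd\nu.
\end{equation}
Take $Z$ optimal for $q_n(s)$, $p=d(\cdot,Z)^s/q_n(s)$ and $k=n$.

\paragraph{Lower bound.}
Put $t=c_0q_{2n}(s)/(4n)$. We will find $2n$ groups of disjoint balls with $I(\Psi_g)\ge t$. Any $n$ nodes miss at least $n$ groups, so Lemma~\ref{lem:signs} then gives $e_n(s)^2\ge nt^2/4$, as required.

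Let $\mathcal B$ consist of the balls centered in $\X$ whose bumps have integral greater than $t$. Their radii exceed $t^{1/s}$. If $2n$ of them are disjoint, we are done. Otherwise, take $Z$ from Lemma~\ref{lem:greedy}, adding a point if it is empty. No ball $B(y,d(y,Z)/4)$ belongs to $\mathcal B$. Lemma~\ref{lem:whitney}, with $A=\X$, therefore gives disjoint balls whose bump integrals are at most $t$ and sum to at least $4nt$. Collecting them successively into groups of total integral in $[t,2t)$ produces at least $2n$ groups.\qed

\subsection{Bends of the quantization curve}
We attach a mass $w_i$ and a length $\ell_i$ to each bend.

\begin{lemma}\label{lem:chain}
The number $J=J_n(L)$ is finite. There are points $a_0<u_1<a_1<\cdots<u_{J-1}<a_{J-1}$ in $S$ and positive numbers $w_i,\ell_i$, for $1\le i\le J-1$, such that
\begin{equation}\label{eq:lines}
 q_n(u_i)=w_i\ell_i^{u_i},\qquad q_{4n}(a)=Lw_i\ell_i^a\quad\text{for }a\in\{a_{i-1},a_i\}.
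\end{equation}
Moreover, for $1\le i\le J-2$,
\begin{equation}\label{eq:gaps}
 \log\frac{\ell_{i+1}}{\ell_i}\ge\frac{\log L}{\min\{a_i-a_{i-1},\,a_{i+1}-a_i\}},\qquad
 \log\frac{w_i}{w_{i+1}}=a_i\log\frac{\ell_{i+1}}{\ell_i}.
\end{equation}
In particular, $\ell_{i+1}>\ell_i$ and $w_{i+1}\le w_i/L$.
\end{lemma}

\begin{proof}
The functions $q_n$ and $q_{4n}$ are positive. They are continuous on $S$, because $(r,s)\mapsto r^s$ is uniformly continuous on $[0,\operatorname{diam}\M]\times S$. Hence
\[
 F(a,b):=\max_{0\le t\le1}\frac{q_{4n}(a)^{1-t}q_{4n}(b)^t}{q_n((1-t)a+tb)}
\]
is uniformly continuous on $S^2$, and $F(a,a)\le1$. Put $a_0=s_-$, and let $a_i$ be the largest $b\in[a_{i-1},s_+]$ with $F(a_{i-1},b)\le L$. This sequence reaches $s_+$ in finitely many steps. Thus $J$ is finite, and the number of steps is at least $J$.

For $1\le i\le J-1$ we have $a_i<s_+$, so $F(a_{i-1},a_i)=L$. The ratio defining $F$ is at most $1$ at $t=0,1$. Its maximum is therefore attained at an interior point $u_i$ of $[a_{i-1},a_i]$. Define $w_i,\ell_i$ by the second part of \eqref{eq:lines}. The first part then follows.

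For $i\le J-2$, write $a_i=(1-t)u_i+tu_{i+1}$ and put
\[
 \delta:=(1-t)(a_i-u_i)=t(u_{i+1}-a_i)\le\min\{a_i-a_{i-1},\,a_{i+1}-a_i\}.
\]
Take the union of optimal sets for $q_n(u_i)$ and $q_n(u_{i+1})$. H\"older's inequality and \eqref{eq:lines} give
\[
 q_{4n}(a_i)\le q_n(u_i)^{1-t}q_n(u_{i+1})^t=L^{-1}q_{4n}(a_i)\,(\ell_{i+1}/\ell_i)^\delta.
\]
This proves the inequality in \eqref{eq:gaps}. The identity follows from $w_i\ell_i^{a_i}=w_{i+1}\ell_{i+1}^{a_i}$.
\end{proof}

\begin{lemma}\label{lem:affine}
Suppose that $\chi$ is affine and $|\log q_k-\chi|\le H$ on $S$ for $k\in\{n,4n\}$. Then $J_n(L)\le3+4H/\log L$.
\end{lemma}

\begin{proof}
Let $P$ be the piecewise affine interpolant of $\log q_{4n}-\chi$ at $a_0,\ldots,a_{J-1}$, with slope $\beta_i$ on $[a_{i-1},a_i]$. Then $\beta_{i+1}-\beta_i=\log(\ell_{i+1}/\ell_i)>0$. Thus $P$ is convex, and its total variation is at most $4H$.

Let $1\le i\le J-2$. If $\beta_i\ge0$, then \eqref{eq:gaps} shows that $P$ rises by at least $\log L$ on $[a_i,a_{i+1}]$. If $\beta_{i+1}\le0$, then $P$ falls by at least $\log L$ on $[a_{i-1},a_i]$. At most one index is in neither case, and different indices give different intervals. Hence $(J-3)\log L\le4H$.
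\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with (i). Put $J=J_n$. If $J=1$, the claim follows from Proposition~\ref{prop:known}. Suppose that $J\ge2$, and apply Lemma~\ref{lem:chain} with $L=10$.

\paragraph{Disjoint regions.}
For $1\le k\le J-1$, let $Z_k$ be optimal for $q_n(u_k)$, and put $D_k=d(\cdot,Z_k)$. Markov's inequality and \eqref{eq:lines} give
\begin{equation}\label{eq:markov}
 \nu(D_k>\ell_k)\le w_k.
\end{equation}
Set $Z_0=Z_J=\varnothing$, $D_0=\infty$ and $\ell_0=0$. For $0\le i\le J-1$, define
\begin{align*}
 A_i&:=\{D_i>2\ell_i\}\cap\bigcap_{i<k<J}\{D_k\le\ell_k\},\\
 O_i&:=\{D_i>\tfrac54\ell_i\}\cap\bigcap_{i<k<J}\{D_k\le\tfrac54\ell_k\}.
\end{align*}
The sets $O_i$ are pairwise disjoint. We claim that
\begin{equation}\label{eq:inside}
 B\bigl(x,\tfrac14d(x,Z_i\cup Z_{i+1})\bigr)\subset O_i,\qquad x\in A_i.
\end{equation}
Indeed, a point $y$ in this ball has $D_i(y)\ge\frac34D_i(x)>\frac54\ell_i$. For $i<k<J$, it also has $D_k(y)\le\ell_k+\ell_{i+1}/4\le\frac54\ell_k$.

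Let $\lambda(E)$ be the expected number of nodes in a Borel set $E$. Since the estimator is oblivious, $\lambda$ does not depend on $f$. Its total mass is at most $nJ$, so $\lambda(O_i)\le n$ for some $i$. Fix this $i$, and put $s=a_i$ and $q=q_{4n}(s)$.

\paragraph{The quantization error outside $A_i$.}
We show that
\begin{equation}\label{eq:outside}
 \int_{\X\setminus A_i}d(\cdot,Z_i\cup Z_{i+1})^s\dd\nu\le q/3.
\end{equation}
If $i\ge1$, then $u_i<s$, and \eqref{eq:lines} gives
\[
 \int_{D_i\le2\ell_i}D_i^s\dd\nu\le(2\ell_i)^{s-u_i}q_n(u_i)\le2w_i\ell_i^s=q/5.
\]
If $i\le J-2$, then $u_{i+1}>s$, and
\[
 \int_{D_{i+1}>\ell_{i+1}}D_{i+1}^s\dd\nu\le\ell_{i+1}^{s-u_{i+1}}q_n(u_{i+1})=w_{i+1}\ell_{i+1}^s=q/10.
\]
Every remaining point outside $A_i$ satisfies $D_{i+1}\le\ell_{i+1}$ and $D_k>\ell_k$ for some $k>i+1$. By \eqref{eq:markov} and $w_{k+1}\le w_k/10$, these points contribute at most
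\[
 \ell_{i+1}^s\sum_{k>i+1}w_k\le\tfrac19w_{i+1}\ell_{i+1}^s=q/90.
\]
The three bounds sum to less than $q/3$.

\paragraph{Bumps that the sampler misses.}
Choose $\eta>0$ with $(4\eta)^s\le q/6$. Let $\mathcal B$ consist of the balls centered in $\X$ that lie in $O_i$, have radius at least $\eta$, and have $\lambda$-measure greater than $1/2$. No $2n$ of them are disjoint. Let $Z'$ be given by Lemma~\ref{lem:greedy}, and put
\[
 Z:=Z_i\cup Z_{i+1}\cup Z',\qquad A:=A_i\cap\{d(\cdot,Z)\ge4\eta\}.
\]
Since $|Z|\le4n$, we have $\int d(\cdot,Z)^s\dd\nu\ge q$. By \eqref{eq:outside} and the choice of $\eta$, it follows that $\int_Ad(\cdot,Z)^s\dd\nu\ge q/2$.

Lemma~\ref{lem:whitney} now gives disjoint balls $B(y,r)$, with $y\in A$ and $r=d(y,Z)/4\ge\eta$, whose bumps have total integral at least $c_0q/2$. These balls lie in $O_i$ by \eqref{eq:inside}. They do not belong to $\mathcal B$, because $d(y,Z')\ge4r$. Hence each has $\lambda$-measure at most $1/2$.

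Start with one group per ball, and merge two groups whenever both have $\lambda$-measure at most $1/4$. At the end, every group has measure at most $1/2$, and all but at most one have measure greater than $1/4$. There are thus at most $4n$ groups, and each contains no node with probability at least $1/2$. By Lemma~\ref{lem:signs} and Cauchy--Schwarz,
\[
 \err_s(\Ih)^2\ge\frac18\sum_gI(\Psi_g)^2\ge\frac{(c_0q/2)^2}{32n}.
\]
This proves (i).

\paragraph{The upper bound.}
Now put $J=J_n(L)$, and let $b_0<\cdots<b_J$ subdivide $S$ into $L$-flat intervals. Let $Z_j$ be optimal for $q_{4n}(b_j)$, and put $g_j=d(\cdot,Z_j)^{b_j}/q_{4n}(b_j)$, so that $I(g_j)=1$. For $s=(1-t)b_{j-1}+tb_j$ with $0\le t\le1$, flatness gives
\begin{equation}\label{eq:envelope}
 d(\cdot,Z_{j-1}\cup Z_j)^s\le Lq_n(s)\,g_{j-1}^{1-t}g_j^t\le Lq_n(s)\,h_s,\qquad h_s:=(1-t)g_{j-1}+tg_j.
\end{equation}
Use \eqref{eq:estimator} with $Z=\bigcup_jZ_j$, $p=(J+1)^{-1}\sum_jg_j$ and $k=(J+1)n$. This requires at most $5(J+1)n\le10Jn$ evaluations. Since $h_s\le(J+1)p$ and $I(h_s)=1$, \eqref{eq:variance} yields
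\[
 \err_s(\Ih)^2\le\frac{L^2q_n(s)^2}{(J+1)n}\int\frac{h_s^2}{p}\dd\nu\le\frac{L^2q_n(s)^2}{n}.
\]
This proves (ii).\qed

\subsection{Proof of Corollary \ref{cor:criterion}}
If (b) holds, apply Theorem~\ref{thm:main}(ii) with $2n$ in place of $n$ and $L=10$. The lower bound in Proposition~\ref{prop:known} then gives (a).

Suppose that (a) holds. Fix an integer $H\ge4$ with $KH^{-1/2}<c$, where $c$ is the constant in Theorem~\ref{thm:main}(i). For any $k\ge1$, apply (a) with $n=2Hk$. By Proposition~\ref{prop:known}, the resulting estimator satisfies
\[
 \err_s(\Ih)\le K(Hk)^{-1/2}q_{Hk}(s)<c\,k^{-1/2}q_{4k}(s),\qquad s\in S.
\]
It uses $2KHk$ evaluations, so Theorem~\ref{thm:main}(i) forces $J_k<2KH$.\qed

\subsection{Proof of Theorem \ref{thm:pilot}}
Put $K=J_n(L)$ and $J=J_n\ge K$. Let $Z^*$ and $p^*$ be the centers and density constructed in the proof of Theorem~\ref{thm:main}(ii) for the tolerance $L$. By \eqref{eq:envelope},
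\begin{equation}\label{eq:coarse}
 d(\cdot,Z^*)^s\le2JLq_n(s)\,p^*,\qquad s\in S.
\end{equation}
Let $b_j,Z_j,g_j$, for $0\le j\le J$, come from the same construction with tolerance $10$. For $1\le j\le J$, let $\pi_j$ be a nearest-center map onto $Z^*\cup Z_{j-1}\cup Z_j$, and put
\[
 p_j:=\tfrac13(p^*+g_{j-1}+g_j),\qquad Y_j:=(f-f\circ\pi_j)/p_j.
\]

In the first stage, for each $j$, compute $Y_j$ at $M=\lceil J^3L^2\rceil$ independent points with law $p_j\nu$. Let $\hat\jmath$ be the least index minimizing the largest observed value of $|Y_j|$. In the second stage, apply \eqref{eq:estimator} with $\pi_{\hat\jmath}$, $p_{\hat\jmath}$ and $n$ new points. The result is unbiased conditionally on the first stage. The number of evaluations is at most
\[
 2JM+4(K+3)n+n\le4L^2J^4+17Kn.
\]

Let $[f]_s\le1$, and put $q=q_n(s)$. By \eqref{eq:coarse}, $|Y_j|\le6JLq$ for every $j$. By \eqref{eq:envelope}, $|Y_j|\le30q$ when $s\in[b_{j-1},b_j]$. Hence an index can be selected only if all its observed values of $|Y_j|$ are at most $30q$. Writing $\delta_j=(p_j\nu)(|Y_j|>30q)$, we obtain
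\[
 \P(\hat\jmath=j)\le(1-\delta_j)^M,\qquad
 \int Y_j^2p_j\dd\nu\le900q^2+36J^2L^2q^2\delta_j.
\]
Since $\delta(1-\delta)^M\le1/M$ on $[0,1]$, the first inequality in \eqref{eq:variance} gives
\[
 n\,\E|\Ih(f)-I(f)|^2\le900q^2+36J^3L^2q^2/M\le(31q)^2.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:cascade}}
The exponent in the next lemma is due to Graf and Luschgy \cite{GL}. We include a proof because we need bounds that are uniform in $s$. In this subsection, constants may depend on the data listed in the theorem.

\begin{lemma}\label{lem:cascade}
The function $\alpha$ is smooth and increasing on $[0,1]$, with $\alpha''<0$. Moreover, $q_n(s)\asymp n^{-\alpha(s)}$ uniformly in $n\ge1$ and $0<s\le1$.
\end{lemma}

\begin{proof}
Put $T(\theta)=\log_2\sum_ip_i^\theta$ and $h(\beta)=\beta T(1/\beta)$. Equation \eqref{eq:alpha} reads $h(1+\alpha(s))=s$. On $(0,1]$ we have $T\ge0$ and $T'<0$. We also have $T''>0$, because the $p_i$ are not all equal. For $\beta=1/\theta\ge1$, it follows that
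\[
 h'(\beta)=T(\theta)-\theta T'(\theta)>0,\qquad h''(\beta)=\theta^3T''(\theta)>0.
\]
Since $h(1)=0$, this proves the claims about $\alpha=h^{-1}-1$.

For the estimate on $q_n$, we may use the Euclidean distance on the cube. Put $\theta=1/(1+\alpha(s))$ and $\rho=\frac12\min_ip_i$. For a dyadic cube $Q$ of side $r_Q$, let $\omega(Q)=(\nu(Q)r_Q^s)^\theta$. By \eqref{eq:alpha}, $\omega$ is itself a cascade, and its proportions are at least $\rho$. For $0<\delta<1$, the maximal dyadic cubes with $\omega(Q)\le\delta$ form a partition, and each has $\omega(Q)>\rho\delta$. Their number lies between $1/\delta$ and $1/(\rho\delta)$, and each satisfies $\nu(Q)r_Q^s\asymp\delta^{1+\alpha(s)}$.

For $n>1/\rho$, take $\delta=1/(\rho n)$ and one center in each cube. This gives $q_n(s)\lesssim n^{-\alpha(s)}$, a bound that is trivial for smaller $n$. Conversely, take $\delta=1/(2n)$. Any $n$ centers miss at least $n$ cubes. Each such $Q$ has a grandchild of mass at least $\rho^2\nu(Q)$ at distance at least $r_Q/4$ from the complement of $Q$. Hence $q_n(s)\gtrsim n\delta^{1+\alpha(s)}\asymp n^{-\alpha(s)}$.
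\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
The order of $e_n(s)$ follows from Lemma~\ref{lem:cascade} and Proposition~\ref{prop:known}. We next show that
\begin{equation}\label{eq:Jcascade}
 J_k\asymp\sqrt{\log k},\qquad k\ge2.
\end{equation}
If $[a,b]$ is $10$-flat at the index $k$, then \eqref{eq:flat} with $t=1/2$ gives
\[
 \Bigl(\alpha\bigl(\tfrac{a+b}2\bigr)-\tfrac{\alpha(a)+\alpha(b)}2\Bigr)\log k\le C.
\]
Since $\alpha''\le-c$, we get $b-a\lesssim(\log k)^{-1/2}$, which proves the lower bound. For the upper bound, cut $S$ into $\lceil\sqrt{\log k}\,\rceil$ equal intervals. On each one, $\log q_k$ and $\log q_{4k}$ are within a bounded distance of a tangent line to $-\alpha\log k$. Lemma~\ref{lem:affine} subdivides each interval into boundedly many flat ones.

By \eqref{eq:Jcascade}, there are $k,k'\asymp n/\sqrt{\log n}$ with $kJ_k\ge n$ and $10k'J_{k'}\le n$. Theorem~\ref{thm:main}(i) at $k$ and Theorem~\ref{thm:main}(ii) at $k'$ prove \eqref{eq:cascade}.

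Finally, let $L=\max\{10,k^{1/4}\}$. Lemma~\ref{lem:affine}, with $\chi=0$ and $H=C\log k$, gives $J_k(L)\le C$. Theorem~\ref{thm:pilot} then attains the error $Ck^{-1/2-\alpha(s)}$ with $O(k+\sqrt k\log^2k)=O(k)$ evaluations. Take $k$ to be a sufficiently small fixed fraction of $n$.
\end{proof}

\section{Proofs from Section \ref{sec:clouds}}

\subsection{Proof of Corollary \ref{cor:random}}
Let $W$ be the $1$-Wasserstein distance between $\mu_N$ and $\nu$. A partition of $\M$ into $O(r^{-m})$ sets of diameter at most $r$ gives $\E W\lesssim r+(r^{-m}/N)^{1/2}$. Take $r=N^{-1/(m+2)}$. By Markov's inequality, $W\le N^{-1/(m+3)}$ with probability tending to one.

On this event, for every finite nonempty $Z\subset\M$ and every $s\in S$, Jensen's inequality gives
\[
 \Bigl|\int d(\cdot,Z)^s\dd\mu_N-\int d(\cdot,Z)^s\dd\nu\Bigr|\le W^s\le N^{-s_-/(m+3)}.
\]
Moving each center to a nearest point of the support at most doubles the quantization error. Put $\gamma=s_-/(4(m+3)\alpha(1))$. For large $N$, the quantization errors of $\mu_N$ therefore satisfy the estimate of Lemma~\ref{lem:cascade} for all $s\in S$ and all indices up to $N^{2\gamma}$. The proof of Theorem~\ref{thm:cascade} uses that estimate only at indices $O(n)$, so it applies for $n_0\le n\le N^\gamma$.\qed

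\subsection{Proof of Theorem \ref{thm:cloud}}

\begin{lemma}\label{lem:cloud}
For every cloud of $N>4n$ points, $J_n(L)\le2+\Phi\bigl(\log(N/n)/\log L\bigr)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain}, assuming as we may that $J\ge3$. We claim that $n/N<w_i<1$ for every $i$. With $a=a_{i-1}<u_i$, Jensen's inequality gives
\[
 Lw_i\ell_i^a=q_{4n}(a)\le q_n(u_i)^{a/u_i}=w_i^{a/u_i}\ell_i^a,
\]
so $w_i<1$. Suppose that $w_i\le n/N$. By Markov's inequality, at most $n$ cloud points are farther than $\ell_i$ from an optimal set for $q_n(u_i)$. Adding them as centers gives
\[
 q_{2n}(a_i)\le\ell_i^{a_i-u_i}q_n(u_i)=q_{4n}(a_i)/L,
\]
which is impossible. This proves the claim.

Put $x=\log(N/n)/\log L$ and $\delta_i=(a_i-a_{i-1})/a_i$. The claim and \eqref{eq:gaps} give $\sum_{i=1}^{J-2}\delta_i^{-1}\le x$. Since $\delta_i\le1$, we obtain $J-2\le x$. Since $\delta_i\le\log(a_i/a_{i-1})$, we have $\sum_i\delta_i\le\log(1/s_-)$, and Cauchy--Schwarz gives $(J-2)^2\le x\log(1/s_-)$.
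\end{proof}

To prove (i), evaluate $f$ everywhere if $N\le8n$. Otherwise, apply Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:cloud} with $2n$ in place of $n$, followed by Proposition~\ref{prop:known}. We turn to (ii) and (iii).

\paragraph{Construction of the cloud.}
Put
\[
 b=\lfloor n/8\rfloor,\quad J=\lfloor K/24\rfloor,\quad
 \tau=\min\Bigl\{1,\frac{\log(1/s_-)}J\Bigr\},\quad
 M=\bigl\lfloor(N/n)^{1/J}\bigr\rfloor,\quad\kappa=M^{-\tau/3}.
\]
Then $Jb/2\ge Kn/2000$. The definition of $K$ gives $\tau/J\ge24\log L/\log(N/n)$. In particular, $(N/n)^{1/J}\ge4$, so $M\ge(N/n)^{1/(2J)}\ge2$ and
\begin{equation}\label{eq:kappa}
 \kappa\le L^{-4}\le\frac1{1000L}.
\end{equation}
For $0\le i<J$, define
\[
 \sigma_i=e^{-i\tau}\in S,\qquad h_i=\varepsilon M^{-1/(\tau\sigma_i)},\qquad v_i(s)=M^ih_i^s/N.
\]
Choose $\varepsilon>0$ so small that $[0,(2b+1)h_0]$ is isometric to a geodesic segment of $\M$, and identify the two. Since $e^\tau-1\ge\tau$, we have $h_{i+1}\le h_i/M\le h_i/2$.

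Cluster $i$ consists of the $b$ sites $kh_i$ with $b<k\le2b$. Place $M^i$ distinct points of the segment within distance $\eta$ of each such site. Here $0<\eta\le h_{J-1}/4$ will be chosen small. This uses at most $bM^J<N$ points. Place the remaining points in $[0,\eta]$.

Give each site of cluster $i$ the ball of radius $h_i/2$. These $Jb$ balls are pairwise disjoint, because $(2b+\frac12)h_{i+1}<(b+\frac12)h_i$. For any exponent $s$, each bump of cluster $i$ has integral at least $v_i(s)/4$.

\paragraph{The error for a known exponent.}
Fix $j$, and write $V_j=v_j(\sigma_j)$. The function $\varphi(u)=e^u-1-u$ is convex, vanishes at $0$, and satisfies $\varphi(\pm\tau)\ge\tau^2/3$. Hence
\[
 v_i(\sigma_j)/V_j=M^{-\varphi((i-j)\tau)/\tau}\le\kappa^{|i-j|}.
\]
Take as centers the origin and all sites of cluster $j$. For each $i\ne j$, add $\lfloor2^{-|i-j|}b\rfloor$ centers that divide $[0,2bh_i]$ into equal parts. There are at most $4b$ centers, and each site of cluster $i$ is within $2^{1+|i-j|}h_i$ of one of them. Moving each center to a nearest cloud point gives
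\[
 q_{4b}(\sigma_j)\le2\Bigl(\eta^{\sigma_j}+2bV_j\sum_{i\ne j}(2\kappa)^{|i-j|}\Bigr)
 \le2\eta^{\sigma_j}+32\kappa bV_j.
\]
Choose $\eta$ so that $\eta^{\sigma_j}\le\kappa bV_j$ for every $j$. Since $n\ge8b$, Proposition~\ref{prop:known} and \eqref{eq:kappa} yield
\begin{equation}\label{eq:oracle}
 e_n(\sigma_j)\le17\kappa\sqrt b\,V_j\le\frac{\sqrt b\,V_j}{50L},\qquad0\le j<J.
\end{equation}

\paragraph{Oblivious estimators.}
Consider an oblivious estimator with at most $Jb/2$ nodes. For some $j$, the balls of cluster $j$ contain at most $b/2$ nodes in expectation. Thus at least $b/2$ of them are missed in expectation. Lemma~\ref{lem:signs}, with one group for each of these balls, gives
\[
 \err_{\sigma_j}(\Ih)^2\ge\frac14\cdot\frac b2\cdot\frac{V_j^2}{16}\ge\Bigl(\frac{\sqrt b\,V_j}{12}\Bigr)^2.
\]
Together with \eqref{eq:oracle}, this proves (ii).

\paragraph{General estimators.}
Run any estimator with at most $Jb/2$ evaluations on $f=0$. Some ball, say in cluster $j$, contains no node with probability at least $1/2$. Let $\psi$ be its bump for the exponent $\sigma_j$. For every seed in this event, the estimator returns the same value on $0$, $\psi$ and $-\psi$. Averaging the mean square errors for $\psi$ and $-\psi$ gives
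\[
 \err_{\sigma_j}(\Ih)^2\ge\tfrac12I(\psi)^2\ge(V_j/6)^2.
\]
Together with \eqref{eq:oracle} and $b\le n$, this proves (iii).\qed

\subsection{Proof of Corollary \ref{cor:feedback}}
If $N\le8n$, evaluate $f$ everywhere. Otherwise, apply Theorem~\ref{thm:pilot} with $2n$ in place of $n$ and $L=\max\{10,n^{1/4}\}$. By Proposition~\ref{prop:known}, the error is at most $Ce_n(s)$ for every $s\in S$. Lemma~\ref{lem:cloud} gives $J_{2n}(L)\le2+4K'$ and $J_{2n}\le2+\log N$. The number of evaluations is therefore at most
\[
 34(2+4K')n+C\sqrt n\,(\log N)^4\le C'(1+K')n.
\]
The lower bound is Theorem~\ref{thm:cloud}(iii) with $L=n$.\qed

\end{document}
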